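# CONVERGENCE RATES OF REGULARIZATION WITH COMPACTLY SUPPORTED RADIAL BASIS FUNCTIONS WHOSE FOURIER TRANSFORMS HAVE ZEROS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The triangular function, the spherical model of geostatistics and Wu's functions are compactly supported and positive definite, but their Fourier transforms have zeros. We study regularization with the periodized versions of these functions in the white noise model, in dimensions $d=1$ and $d\ge3$. The rate of convergence over a Sobolev ellipsoid depends on the arithmetic of the support radius. We determine the best rate attainable with a deterministic radius, and it is never minimax. Choosing the radius by Mallows' $C_p$ can beat every deterministic choice by a power of the sample size. For the triangular function we find the exact exponent of this estimator at every smoothness, and show that no selection rule improves on it. In all the cases considered, tuning restores the minimax rate if and only if the smoothness is at most one quarter of the saturation order.

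*Key words and phrases:* Diophantine approximation, Mallows' $C_p$, method of regularization, radial basis functions, rate of convergence, spherical model.

## 1. Introduction

Radial basis functions with compact support are used in smoothing and spatial statistics because they give sparse linear systems. Lin and Yuan (2006) studied regularization with three classes of them in a periodic white noise model. The Fourier transforms in these classes lie between two positive multiples of $(1+|\omega|)^{-2s}$. From this they obtained the minimax rate on Sobolev ellipsoids of order $m\le 2s$. Any fixed support radius $\sigma$ will do, and tuning $\sigma$ has no effect on the rate.

Their theorem omits one Wendland function, the simplest: $(1-r)_+$, whose Fourier transform has zeros. The same is true of the spherical model and of the functions of Wu (1995). We ask what rate regularization attains with such a function, and whether the choice of $\sigma$ then matters.

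Later work does not settle this. Wang and Jing (2022), Sanz-Alonso (2026) and Xiang, Dai, Genton and Wang (2026) treat misspecified smoothness, varying length scales and shrinking supports, but for kernels of Matérn or Wendland type, whose transforms have no zeros. The general theory of Fischer and Steinwart (2020) measures smoothness by source conditions defined through the kernel, and here these change with $\sigma$. Anomalies of the triangular and spherical models in kriging are described by Stein and Handcock (1989) and Stein (1999).

The closest work is that of Johnstone and Raimondo (2004), who used continued fractions to find minimax rates for periodic boxcar deconvolution. The triangular function is the self-convolution of a boxcar, so the small denominators in our Theorem 1 are theirs. We also borrow their equidistribution argument in Lemma 3. In their problem the width is given and information is lost. In ours the function is observed directly and the statistician chooses the width.

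We observe a periodic function on $[-\pi,\pi]^d$ in white noise. In the basis $(2\pi)^{-d/2}(\cos \ell^Tx+\sin \ell^Tx)$ the observations are

$$y_\ell=\theta_\ell+n^{-1/2}\zeta_\ell,\qquad \ell\in Z^d, \tag{1.1}$$

with independent standard normal $\zeta_\ell$. Let $|\cdot|$ be the Euclidean norm and $\langle\ell\rangle=\max(1,|\ell|)$. For real $m>0$ put

$$H^m(Q)=\Big\{\theta:\sum\langle\ell\rangle^{2m}\theta_\ell^2\le Q\Big\},\qquad \rho_n(a)=n^{-2a/(2a+d)}.$$

The loss is $\|\hat\theta-\theta\|^2=\sum(\hat\theta_\ell-\theta_\ell)^2$, and the minimax risk is of order $\rho_n(m)$ (Pinsker (1980)). The table gives two instances of our results. Each entry $e$ stands for a rate $n^{-e}$, and each exponent is sharp.

| Choice of $\sigma$ | Triangular, $d=1$, $m=1$ | Spherical, $d=3$, $m=3/2$ |
|---|---|---|
| Almost every fixed $\sigma$ | 1/2 | 1/3 |
| Best fixed $\sigma$ | 1/2 | 2/5 |
| Best deterministic sequence $\sigma_n$ | 4/7 | 8/19 |
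| $C_p$, or the best data-driven rule | 8/13 | 8/17 |
| Minimax rate over all estimators | 2/3 | 1/2 |

Section 2 describes the basis functions. Section 3 treats deterministic radii and Section 4 treats radii chosen from the data. Section 5 records what remains open, and the proofs are in the Appendix.

We write $A\lesssim B$ if $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. Constants may depend on $d,m,Q$ and the basis function. They depend on $\sigma$ only in statements about a fixed $\sigma$. The distance from $x$ to the nearest integer is $\|x\|_Z$.

## 2. Radial Basis Functions with Spectral Zeros

### 2.1. Self-convolutions

For $\nu\ge d/2$, let $g(x)=(1-4|x|^2)^{\nu-d/2}$ when $|x|<1/2$, and $g(x)=0$ otherwise. Then $\Phi=g*g$ is radial, positive definite and supported in the unit ball. Throughout we assume that

$$d=1\ \text{ and }\ \nu=\tfrac12,\qquad\text{or}\qquad d\ge3\ \text{ and }\ 2\nu\ge d\ \text{ is an integer}.$$

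Up to normalization, the first case is the triangular function $(1-r)_+$. The case $d=3$, $\nu=3/2$ is the spherical model, equal to $1-3r/2+r^3/2$ on $[0,1]$. In general, $\nu=d/2$ gives Euclid's hat (Gneiting (1999)), and odd $d$ and $2\nu$ give Wu's functions.

Put $s=\nu+1/2$. The Fourier transform of $\Phi$ is a multiple of $\psi(|\omega|/2\pi)$, where

$$\psi(x)=\big[\Gamma(\nu+1)(\pi x/2)^{-\nu}J_\nu(\pi x)\big]^2,\qquad \psi(0)=1.$$

Let $z_1<z_2<\cdots$ be the positive zeros of $\psi$, and let $\delta(x)=\min\{1,\min_k|x-z_k|\}$. For the triangular function $z_k=k$.

The positive zeros of $J_\nu$ are simple. Sturm's comparison theorem and the expansions of Hankel and McMahon (Watson (1944, Chapters 7 and 15)) give

$$z_1\ge1,\qquad 1\le z_{k+1}-z_k\lesssim1,\qquad \psi(x)\asymp(1+x)^{-2s}\delta(x)^2,\qquad x|\psi'(x)|\lesssim1, \tag{2.1}$$

$$16z_k^2=X_k^2-w+O(k^{-2}),\qquad X_k=4k+2\nu-1,\qquad w=4(4\nu^2-1)/\pi^2. \tag{2.2}$$

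The $X_k$ are integers, and $w$ is irrational when $d\ge3$.

### 2.2. The estimator

Let $0<\sigma\le\pi$ and put $\alpha=\sigma/2\pi\in(0,1/2]$. The periodization of $\sigma^{-d}\Phi(\cdot/\sigma)$ has eigenvalues proportional to $\psi(\alpha|\ell|)$. After absorbing a constant into the smoothing parameter $\lambda>0$, the regularization estimator is

$$\hat\theta_\ell=\tau_\ell y_\ell,\qquad \tau_\ell=\frac{\psi(\alpha|\ell|)}{\lambda+\psi(\alpha|\ell|)}. \tag{2.3}$$

## 3. Rates of Convergence for Deterministic Radii

Define

$$\mathcal R_n(\sigma)=\inf_{\lambda>0}\ \sup_{\theta\in H^m(Q)}E\|\hat\theta-\theta\|^2,\qquad a(\kappa)=\min\Big\{2s,\frac{ms}{s+\kappa}\Big\}.$$

A kernel without zeros corresponds to $\kappa=0$. In general $\kappa$ measures how closely the frequencies approach the zeros.

**Proposition 1.** *Fix $\sigma$ and $\kappa>0$.*

1. *If $\delta(\alpha|\ell|)\gtrsim|\ell|^{-\kappa}$ for all $\ell\ne0$, then $\mathcal R_n(\sigma)\lesssim\rho_n(a(\kappa))$.*
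2. *If for every large $R$ some $\ell$ has $|\ell|\asymp R$ and $\delta(\alpha|\ell|)\lesssim R^{-\kappa}$, then $\mathcal R_n(\sigma)\gtrsim\rho_n(a(\kappa))$. If the hypothesis holds along a sequence $R\to\infty$, the conclusion holds for infinitely many $n$.*

The irrationality exponent of an irrational $\alpha$ is the supremum of the $\mu$ for which $\|q\alpha\|_Z<q^{1-\mu}$ has infinitely many solutions. It equals 2 for almost every $\alpha$. We call $\alpha$ badly approximable if $\inf_{q\ge1} q\|q\alpha\|_Z>0$.

**Theorem 1.** *Let $d=1$.*

1. *If $\alpha$ is rational, then $\mathcal R_n(\sigma)\gtrsim1$.*
2. *If $\alpha$ has irrationality exponent $\mu\in[2,\infty]$ and $a=\min(2,m/\mu)$, then*
$$\limsup_{n\to\infty}\frac{\log\mathcal R_n(\sigma)}{\log n}=-\frac{2a}{2a+1}.$$
3. *If $\mu=2$, the upper limit is a limit. If $\alpha$ is badly approximable, then $\mathcal R_n(\sigma)\asymp\rho_n(a(1))$.*

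For the unscaled function, $\sigma=1$, the rate is thus governed by the irrationality exponent of $\pi$. This is less than $7.11$ (Zeilberger and Zudilin (2020)). According to a recent preprint (OpenAI (2026)) it equals 2, which gives the rate $n^{-m/(m+1)+o(1)}$ for $m\le4$. Our proofs use neither result.

In higher dimensions rational values change roles, and supply the best fixed radii.

**Theorem 2.** *Let $d\ge3$.*

1. *For every fixed $\sigma$ we have $\mathcal R_n(\sigma)\gtrsim\rho_n(a(1))$.*
2. *If $\sigma^2/\pi^2$ is rational and no $\psi(\alpha|\ell|)$ vanishes, then $\mathcal R_n(\sigma)\asymp\rho_n(a(1))$. Such radii are dense in $(0,\pi]$. For the spherical model, $\sigma=\pi$ is one of them.*
3. *For almost every $\sigma$ we have $\mathcal R_n(\sigma)=\rho_n(a(2))\,n^{o(1)}$.*

The next result allows the radius to depend on $n$, $m$ and $Q$.

**Theorem 3.** *Let $d=1$ or $d\ge3$, and put $a_0=a(\min(1,m/2))$. Then*

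$$\inf_{0<\sigma\le\pi}\mathcal R_n(\sigma)\asymp\rho_n(a_0).$$

Since $a_0<m$, no deterministic sequence $(\lambda_n,\sigma_n)$ is rate optimal for any $m>0$.

## 4. Tuning the Radius

Every radius is poor at some frequencies, but these frequencies move with the radius. A data-driven rule can move them away from the large coefficients of $\theta$.

Let $\hat\theta^*$ be the estimator (2.3) that minimizes the $C_p$ criterion

$$U(\tau)=\sum_\ell\big[(\tau_\ell^2-2\tau_\ell)y_\ell^2+2\tau_\ell/n\big]$$

over the grid

$$\lambda\in\{2^{-j}:0\le j\le n\},\qquad \sigma\in\{\pi j\,n^{-2s-2}:1\le j\le n^{2s+2}\}. \tag{4.1}$$

It uses neither $m$ nor $Q$. For $p=1,2$ define

$$a_p^*=\min\Big\{m,\ 2s,\ \frac{s(m+\gamma/2)}{s+\gamma}\Big\},\qquad\text{where }\gamma=\min(p,2m/3).$$

**Theorem 4.** *Let $p=1$ if $d=1$, and $p=2$ if $d\ge3$.*

1. *If $2m\ne4s+3p$, then*
$$\sup_{\theta\in H^m(Q)}E\|\hat\theta^*-\theta\|^2\lesssim\rho_n(\max\{a_0,a_p^*\}).$$
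2. *If $(d,m)\ne(1,3/2)$, every data-driven choice of $\lambda>0$ and $\sigma\in(0,\pi]$ has maximal risk $\gtrsim\rho_n(a_1^*)$.*
3. *If $\sigma$ is restricted to a deterministic set of $H_n=o(n)$ values, every data-driven choice has maximal risk $\gtrsim H_n^{-d/(2a_0+d)}\rho_n(a_0)$.*

*At the excluded values of $m$, parts 1 and 2 hold up to a factor $n^{o(1)}$.*

For either value of $p$, we have $a_p^*=m$ exactly when $m\le s/2$. Hence tuning recovers the minimax rate if and only if $m\le s/2$. The corresponding range for kernels without zeros is $m\le2s$.

For the triangular function the exponents in parts 1 and 2 agree for all $m$, and

$$a_1^*=\begin{cases}m,&0<m\le1/2,\\ 4m/(2m+3),&1/2\le m\le3/2,\\ (2m+1)/4,&3/2\le m\le7/2,\\ 2,&m\ge7/2.\end{cases}$$

For $d\ge3$ they agree when $m\le\max(3/2,s/2)$ and when $m\ge2s+2$.

We have $a_p^*>a_0$ for $m<4$ when $d=1$, and for $m<s+1$ when $d\ge3$. In these ranges the maximal risk of $\hat\theta^*$ is polynomially smaller than that of every estimator from which it selects. By part 3 this gain requires polynomially many radii. A fixed finite list, as used by Lin and Yuan (2006), cannot produce it.

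The full range $m\le2s$ can be recovered by adding rescaled copies of $\Phi$, as in nested variogram models.

**Theorem 5.** *Replace $\psi(\alpha|\ell|)$ in (2.3) by $\sum_{j=1}^r\psi(\alpha_j|\ell|)$, where $\alpha_j=\sigma_j/2\pi$.*

1. *If $r=5$ and $\lambda,\sigma_1,\dots,\sigma_5$ are chosen from (4.1) by $C_p$, the maximal risk is of order $\rho_n(m)$ for every $0<m\le2s$.*
2. *If $d=1$, no fixed $r$ and fixed $\sigma_1,\dots,\sigma_r$ attain this rate for any $m>0$, however $\lambda$ is chosen.*

## 5. Discussion

Positive definiteness and the right envelope of decay do not ensure the optimal rate. When the transform has zeros, the radius becomes a tuning parameter that affects the exponent.

Some cases remain open. For $d\ge3$ and $\max(3/2,s/2)<m<2s+2$, Theorem 4 bounds the best data-driven exponent from both sides without determining it. Our lower bounds for $d\ge3$ use sums of three squares, and so do not cover the circular model in the plane. We have also not treated $d=1$ with $\nu>1/2$.

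The arithmetic effects arise because the frequencies form a lattice. The results concern periodic estimation, and we make no corresponding claim for regression on a bounded domain.

## Appendix

Put $M=1/\alpha\ge2$, and parametrize $\lambda=(M/D)^{2s}$ by $D>0$. By (2.1), uniformly in $\alpha$, $D$ and $\ell$,

$$b_\ell:=1-\tau_\ell\asymp\min\Big\{1,\Big(\frac{M+|\ell|}{D}\Big)^{2s}\delta(\alpha|\ell|)^{-2}\Big\}. \tag{A.1}$$

Note that $\delta(\alpha|\ell|)\ge1/2$ when $|\ell|\le M/2$. The risk is $B+n^{-1}\sum\tau_\ell^2$, where the squared bias $B=B(\theta;\alpha,D)=\sum b_\ell^2\theta_\ell^2$ is nonincreasing in $D$.

**Lemma 1.** *For $D\ge1$ we have $\sum\tau_\ell^2\lesssim D^d$. There is $c>0$ such that, for all large $L$, all $\alpha$ and all $D\ge\max(L,M)$, at least $cL^d$ indices with $|\ell|\le L$ have $\tau_\ell\ge c$.*

**Proof.** The first claim follows from $\tau_\ell\lesssim\min\{1,(D/|\ell|)^{2s}\}$ and $2s>d$.

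For the second, $M+|\ell|\le2D$, so by (2.1) it suffices to find $\gtrsim L^d$ indices with $\delta(\alpha|\ell|)\ge1/20$. If $M>L/2$, take all $|\ell|\le L/4$.

Otherwise let $h=\lfloor M/2\rfloor$, so that $1/4\le h\alpha\le1/2$. Consider the pairs $(t,\ell')$, $(t+h,\ell')$ in $Z\times Z^{d-1}$ with $L/4\le t\le L/2$ and $|\ell'|\le L/4$. The two values of $\alpha|\ell|$ in a pair differ by between $1/8$ and $1/2$. Since the zeros are at least 1 apart, these values cannot both be within $1/20$ of a zero. There are $\gtrsim L^d$ pairs, and each index belongs to at most two. ∎

**Lemma 2.** *Let $A_n\subset(0,1/2]$, $D_n\to\infty$, $D_n^d\lesssim n$ and $1\le R_n=o(D_n)$. Suppose that for each $n$ some $\theta\in H^m(Q)$, supported on $|\ell|\le R_n$, satisfies $B(\theta;\alpha,D_n)\gtrsim D_n^d/n$ for all $\alpha\in A_n$. Then*

$$\sup_{\theta\in H^m(Q)}E\inf_{\lambda>0,\ \alpha\in A_n}\|\hat\theta-\theta\|^2\gtrsim D_n^d/n.$$

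*The same holds along subsequences.*

**Proof.** Halve $\theta$ and then set $\theta_0=\sqrt Q/2$. The hypotheses are preserved.

Suppose first that $D\ge\max(D_n,M)$. By Lemma 1, at least $cD_n^d/2$ indices with $R_n<|\ell|\le D_n$ have $\tau_\ell\ge c$. Each contributes at least $c^2\zeta_\ell^2/n$ to the loss. For a small fixed $\eta>0$, with probability tending to one, fewer than $cD_n^d/4$ of all indices with $|\ell|\le D_n$ have $|\zeta_\ell|<\eta$. This event does not involve $(\lambda,\alpha)$, and on it the loss is $\gtrsim D_n^d/n$.

In the remaining cases either $D<D_n$, or $\lambda>1$ and $b_0\ge1/2$. In both, $B\gtrsim D_n^d/n$. By the triangle inequality,

$$\|\hat\theta-\theta\|\ge B^{1/2}-\Big(n^{-1}\sum_{|\ell|\le R_n}\zeta_\ell^2\Big)^{1/2}.$$

The last term does not involve $(\lambda,\alpha)$ and is $o_P((D_n^d/n)^{1/2})$. ∎

When proving a rate $\rho_n(a)$ we take $D=n^{1/(2a+d)}$, so that $D^d/n=D^{-2a}=\rho_n(a)$. By Lemmas 1 and 2, it then remains to compare $B$ with $D^{-2a}$.

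**Lemma 3.** *For large $R$ there is a set $S$ of indices with $R\le|\ell|\lesssim R$, not depending on $\alpha$, with the following property. Let $M<R$ and $1/R\le\epsilon\le1/2$.*

1. *If $d\ge3$, then*
$$\#\{\ell\in S:\delta(\alpha|\ell|)\le2\epsilon\}\gtrsim\epsilon\,\#S. \tag{A.2}$$
2. *If $d=1$, there is an integer $1\le q\le R$ with $\delta(\alpha q)\le1/R$, such that (A.2) holds whenever $q>1/\epsilon$.*

**Proof.** Let $d\ge3$. Every positive $N\equiv1\pmod4$ is a sum of three squares. Let $S$ contain one $\ell$ with $|\ell|^2=N$ for each such $N$ in $[R^2,C_0^2R^2]$, so that $\#S\asymp R^2$.

If $C_0$ is large, (2.1) shows that at least $R/M$ of the numbers $Mz_k$ lie in $[R,(C_0-2)R]$. For each of them, the image of $[Mz_k,Mz_k+2\epsilon M]$ under squaring has length at least $4\epsilon MR\ge8$. It therefore contains at least $\epsilon MR/2$ admissible $N$. No point lies in more than three of these intervals, and (A.2) follows.

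Let $d=1$ and $S=Z\cap[R,4R]$. Dirichlet's theorem gives coprime $j,q$ with $1\le q\le R$ and $|q\alpha-j|\le1/R$. Since $\alpha>1/R$, we have $j\ge1$, so $\delta(\alpha q)\le1/R$.

We now argue as in Johnstone and Raimondo (2004, Lemma 1). Modulo one, any $q$ consecutive multiples of $\alpha$ lie within $1/R$ of the $q$ distinct points of a translate of $q^{-1}Z$. If $q>1/\epsilon$, at least $\epsilon q$ of these points are within $\epsilon$ of an integer. The set $S$ contains at least $R/q$ disjoint blocks of length $q$, and $\delta(\alpha\ell)=\|\alpha\ell\|_Z$ on $S$. This gives (A.2). ∎

We also need a bound for a random radius. Let $\alpha$ be uniform on $[1/(2R),1/R]$, where $R\ge2$. If $|\ell|\le R/2$, then $\delta(\alpha|\ell|)\ge1/2$. Otherwise $\alpha|\ell|$ is uniform on an interval of length at least $1/4$. Writing $\delta=\delta(\alpha|\ell|)$, we obtain, uniformly in $R$, $\ell$ and $t>0$,

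$$P(\delta<t)\lesssim t,\qquad E\min\{1,(t/\delta)^4\}\lesssim\min(1,t),\qquad E[\delta^{-4};\delta\ge t]\lesssim t^{-3}. \tag{A.3}$$

The last two bounds follow from the first by integration.

**Proof of Proposition 1.** Define $R$ by $D^s=R^{s+\kappa}$. In part 1, (A.1) gives

$$B\lesssim\sup_{x\ge1}x^{-2m}\min\{1,(x/R)^{4(s+\kappa)}\}=\max(D^{-4s},R^{-2m})=D^{-2a(\kappa)}.$$

In part 2 the given index has $b_\ell\gtrsim1$, and also $b_0\gtrsim D^{-2s}$. Placing half of the budget $Q$ on each of these two indices gives $B\gtrsim D^{-4s}+R^{-2m}$. Since $R=o(D)$, Lemma 2 applies. For a sequence of values of $R$, choose $n$ so that $D^s\asymp R^{s+\kappa}$. ∎

**Proof of Theorem 1.** If $\alpha=j/q$, then $b_q=1$ for every $\lambda$, which proves part 1.

Proposition 1(1) applies to every $\kappa>\mu-1$. The subsequence form of Proposition 1(2) applies to every $0<\kappa<\mu-1$. This proves part 2; for $\mu=\infty$ use the trivial bound $\mathcal R_n\le Q$.

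Suppose $\mu=2$ and let $\eta>0$. The integer $q$ of Lemma 3 satisfies $q^{-1-\eta}\lesssim\|q\alpha\|_Z\le1/R$, so $q\gtrsim R^{1-\eta}$. Then $\ell=q\lceil R/q\rceil$ lies in $[R,2R]$ and has $\delta(\alpha\ell)\le2/q\lesssim R^{-1+\eta}$. Proposition 1(2) now applies for all large $R$. For badly approximable $\alpha$ we may take $\eta=0$. ∎

**Proof of Theorem 2(1).** Use Lemma 3 with $\epsilon=1/R$, and then Proposition 1(2). ∎

**Proof of Theorem 2(2).** Let $\alpha^2=u/v$ with positive integers $u,v$, and let $N=|\ell|^2$. By (2.2),

$$16v(\alpha^2N-z_k^2)=(16uN-vX_k^2)+vw+O(vk^{-2}). \tag{A.4}$$

The term in parentheses on the right is an integer, and $\|vw\|_Z>0$. Hence $|\alpha^2N-z_k^2|\gtrsim1$ for all $N$ and all large $k$. Dividing by $\alpha\sqrt N+z_k$ gives $\delta(\alpha|\ell|)\gtrsim1/|\ell|$ for large $|\ell|$. The finitely many other indices are covered by the nonvanishing assumption. Proposition 1(1) gives the rate.

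For density, take one of the infinitely many $v$ with $\|vw\|_Z\ge1/4$. If $\alpha^2=u/v$ has a vanishing eigenvalue, then $uN=vz_k^2$ for some $N$ and $k$, and (A.4) forces $k\lesssim\sqrt v$. So $u$ divides one of $O(\sqrt v)$ positive integers of size $O(v^2)$. By the divisor bound this excludes $O(v^{3/4})$ values of $u$. Any fixed interval contains $\gtrsim v$ fractions $u/v$, so some remain.

For the spherical model, $x=\pi z_k$ solves $\tan x=x$. Thus $(k+1/2)\pi=x+\arctan(1/x)$, and

$$0<(2k+1)^2-4z_k^2<4\pi^{-2}(2+x^{-2})<1.$$

So $4z_k^2$ is never an integer, and no eigenvalue vanishes at $\alpha=1/2$. ∎

**Proof of Theorem 2(3).** Fix $0<\eta<1$. Apply (A.3) with $t=N^{-1-\eta}$ to each value $N$ of $|\ell|^2$. The Borel–Cantelli lemma gives $\delta(\alpha|\ell|)\gtrsim|\ell|^{-2-2\eta}$ for almost every $\alpha$. Proposition 1(1) then gives the upper bound.

For the lower bound put $t=1/(64\alpha^2)$, $x_k=X_k^2-w$ and $V=\lfloor K^{1-\eta}\rfloor$. We claim that for almost every $t$, and all large $K$ that are powers of 2,

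$$\|tx_k-1/4\|_Z\le1/V\quad\text{for some }k\in(K,2K]. \tag{A.5}$$

Given (A.5), (2.2) shows that $z_k^2/\alpha^2$ is within $O(1/V)$ of an integer $N\equiv1\pmod 4$. Write $N=|\ell|^2$. Then $|\ell|\asymp K$ and $\delta(\alpha|\ell|)\lesssim K^{-2+\eta}$. Proposition 1(2) completes the proof on letting $\eta\to0$ along a sequence.

To prove the claim, let $F$ be Selberg's minorant of degree $V$ for the arc $\|x-1/4\|_Z\le1/V$ (Montgomery (1994, Chapter 1)). This is a real trigonometric polynomial of period one that lies below the indicator of the arc and has mean $2/V-1/(V+1)\ge1/V$. Its coefficients are therefore bounded by $3/V$.

Let $T(t)=\sum_{K<k\le2K}\{F(tx_k)-\int_0^1F\}$. If (A.5) fails, then $|T(t)|\ge K/V$. Fix a bounded interval $I$, and majorize its indicator by a nonnegative integrable function with frequencies in $[-1,1]$. Expanding the square gives

$$\int_IT^2\lesssim V^{-2}\,\#\{(u,v,k,j):1\le u,v\le V,\ K<k,j\le2K,\ |ux_k-vx_j|\le1\}.$$

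For given $u,v$, the integer $h=uX_k^2-vX_j^2$ is within 1 of $w(u-v)$, so it takes at most three values. The value $h=0$ requires $|u-v|\le1/w$, and contributes $O(VK)$ quadruples in all.

Each $h\ne0$ has $O(K^\eta)$ representations, by the following classical argument. Write $(uX_k)^2-uvX_j^2=uh$. If $uv$ is a square, use the divisor bound. Otherwise $uX_k+X_j\sqrt{uv}$ generates an ideal of norm $|uh|$ in a real quadratic field. The number of such ideals is at most the number of divisors of $|uh|$. Each has $O(\log K)$ generators with both conjugates $O(K^2)$, because the fundamental unit is at least $(1+\sqrt5)/2$.

The total count is thus $O(VK+V^2K^\eta)=O(VK)$, and $\int_IT^2\lesssim K/V$. By Chebyshev's inequality, (A.5) fails on a subset of $I$ of measure $O(V/K)=O(K^{-\eta})$. This is summable over powers of 2, which proves the claim. ∎

**Proof of Theorem 3.** Let $\kappa=\min(1,m/2)$ and $D^s=R^{s+\kappa}$.

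For $m\ge2$ the upper bound is contained in Theorems 1(3) and 2(2). For $m<2$ take $\alpha=1/R$. Then $b_\ell^2\lesssim(R/D)^{4s}=R^{-2m}$ for $|\ell|\le R/2$, and the other indices contribute $O(R^{-2m})$ to $B$. So $B\lesssim R^{-2m}=D^{-2a_0}$.

For the lower bound we show that, uniformly in $\alpha$, there is an index $\ell=\ell(\alpha)$ with

$$|\ell|\lesssim R,\qquad \langle\ell\rangle^{-2m}b_\ell^2\gtrsim D^{-2a_0}. \tag{A.6}$$

If $a_0=2s$, take $\ell=0$. Otherwise $D^{-2a_0}=R^{-2m}$, and there are three cases.

- If $M\ge R$, then $b_0^2\gtrsim R^{-4\kappa}\ge R^{-2m}$.
- If $M<R$ and $d\ge3$, Lemma 3 with $\epsilon=1/R$ gives $\ell\in S$ with $b_\ell\gtrsim\min(1,R^{2-2\kappa})=1$.
- If $M<R$ and $d=1$, the integer $q$ of Lemma 3 satisfies
$$q^{-2m}b_q^2\gtrsim\min(q^{-2m},q^{4-2m}R^{-4\kappa})\ge R^{-2m}.$$
For the second entry of the minimum we used $q\ge1$ when $m\le2$, and $q\le R$ when $m\ge2$.

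This proves (A.6). Now apply Lemma 2 with $A_n=\{\alpha_n\}$ for an arbitrary sequence $\alpha_n$. ∎

The next lemma is a standard type of oracle inequality; compare Kneip (1994) and Cavalier, Golubev, Picard and Tsybakov (2002). We include a proof because our family is not ordered and its size grows with $n$.

**Lemma 4.** *Let $G$ be a finite set of nonzero summable sequences $\tau$ with entries in $[0,1]$. Put $L(\tau)=\|\tau y-\theta\|^2$ and $r(\tau)=EL(\tau)$. If $\hat\tau$ minimizes $U$ over $G$, then*

$$EL(\hat\tau)\lesssim\min_G r(\tau)+n^{-1}(2+\log\#G)^2.$$

**Proof.** The criterion $U'=U+\|\theta\|^2+2n^{-1/2}\sum\theta_\ell\zeta_\ell$ has the same minimizer as $U$, and

$$U'-L=2n^{-1/2}\sum b_\ell\theta_\ell\zeta_\ell-2n^{-1}\sum\tau_\ell(\zeta_\ell^2-1),$$

$$L-r=-2n^{-1/2}\sum\tau_\ell b_\ell\theta_\ell\zeta_\ell+n^{-1}\sum\tau_\ell^2(\zeta_\ell^2-1).$$

Both are Gaussian polynomials of degree two with second moment $O(r/n)$. For $k\ge2$, their $L^k$ norms are at most $k-1$ times their $L^2$ norms (Janson (1997, Theorem 5.10)). Taking $k=2+\log\#G$, we find that

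$$W=\max_G\ (n/r)^{1/2}\,(|U'-L|+|L-r|)$$

satisfies $EW^2\lesssim k^2$.

On $G$, both $|U'-r|$ and $|L-r|$ are at most $r/2+W^2/(2n)$. Hence $r(\hat\tau)\le3\min_G r+2W^2/n$ and $L(\hat\tau)\le3r(\hat\tau)/2+W^2/(2n)$. ∎

**Proof of Theorem 4(1).** Let $a=a_p^*$, $\gamma=\min(p,2m/3)$ and $D^s=R^{s+\gamma}$. For each $\theta\in H^m(Q)$ we find an $\alpha$ with $B\lesssim D^{-2a}$ by averaging. In the four cases below, expectations are over $\alpha$, and we use (A.1) and (A.3).

*Case 1: $m\le s/2$.* Here $a=m$. For $\alpha$ uniform on $[1/4,1/2]$,

$$Eb_\ell^2\lesssim\min\{1,(\langle\ell\rangle/D)^s\}\le(\langle\ell\rangle/D)^{2m}.$$

So $EB\lesssim D^{-2m}$.

*Case 2: $s/2<m\le3p/2$.* Here $D^{-2a}=R^{-2m-\gamma}=R^{-4\gamma}$. Take $\alpha$ uniform on $[1/(2R),1/R]$. For $|\ell|\le R/2$ we have $b_\ell^2\lesssim R^{-4\gamma}$. For $|\ell|>R/2$, since $2m>s$,

$$|\ell|^{-2m}Eb_\ell^2\lesssim|\ell|^{s-2m}D^{-s}\lesssim R^{-2m-\gamma}. \tag{A.7}$$

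So $EB\lesssim D^{-2a}$.

*Case 3: $m>s/2$ and $3p<2m<4s+3p$.* Here $\gamma=p$ and $D^{-2a}=R^{-2m-p}$. Take $\alpha$ uniform on $[1/4,1/2]$, and fix $\eta$ with $0<3\eta<4s+3p-2m$. Let $\mathcal E$ be the event that

$$\delta(\alpha|\ell|)\ge c|\ell|^{-p}(|\ell|/R)^\eta\quad\text{for all }1\le|\ell|\le R.$$

There are at most $x^p$ distinct nonzero values of $|\ell|$ up to $x$. Summing (A.3) over these values in dyadic blocks gives $P(\mathcal E)\ge1/2$ for small $c$. For $1\le|\ell|\le R$,

$$|\ell|^{-2m}E[b_\ell^2;\mathcal E]\lesssim D^{-4s}|\ell|^{4s+3p-2m}(R/|\ell|)^{3\eta}\le R^{-2m-p}.$$

Also $b_0^2\lesssim D^{-4s}\le D^{-2a}$, and (A.7) holds for $|\ell|>R$. So $E[B\mid\mathcal E]\lesssim D^{-2a}$.

*Case 4: $2m>4s+3p$.* Here $a=2s$. Take $\alpha$ as in Case 3, fix $\eta$ with $0<3\eta<2m-4s-3p$, and let $\mathcal E$ be the event that $\delta(\alpha|\ell|)\ge c|\ell|^{-p-\eta}$ for all $\ell\ne0$. Again $P(\mathcal E)\ge1/2$ for small $c$. Now $\langle\ell\rangle^{-2m}E[b_\ell^2;\mathcal E]\lesssim D^{-4s}$ for all $\ell$.

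Thus each $\theta$ has a pair $(\lambda,\alpha)$ with risk $O(\rho_n(a_p^*))$. The proof of Theorem 3 supplies a pair with risk $O(\rho_n(a_0))$. For large $n$, all these pairs satisfy $\alpha\ge1/n$ and $n^{-2s}\le\lambda\le1$.

Round both parameters up to the grid (4.1). Rounding $\lambda$ multiplies each $b_\ell$ by at most 2. By (2.1), $|\partial b_\ell/\partial\alpha|\lesssim1/(\alpha\lambda)\le n^{2s+1}$, so rounding $\alpha$ changes each $b_\ell$ by $O(1/n)$. The value of $D$ changes by a bounded factor. The risk bounds are therefore preserved. Lemma 4 adds only $O(n^{-1}\log^2n)$, which is of smaller order. ∎

**Proof of Theorem 4(2).** Let $a=a_1^*$. If $a=m$, the claim is the minimax lower bound. If $a=2s$, apply Lemma 2 with $\theta$ supported at 0.

Otherwise let $\gamma=\min(1,2m/3)$, $D^s=R^{s+\gamma}$ and $\epsilon=R^{-\gamma}=(R/D)^s$. Then

$$D^{-2a}=R^{-2m}\epsilon\le\epsilon^4.$$

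We construct a single $\theta$ with $B\gtrsim R^{-2m}\epsilon$ for all $\alpha$. Put $\theta_0^2=c$, and $\theta_\ell^2=cR^{-2m}/\#S$ for $\ell\in S$. When $d=1$, also add $cR^{-2m}\epsilon^{-3}q^{-4}$ to $\theta_q^2$ for each $1\le q\le R$. All other coefficients are zero.

The additional terms contribute $cR^{3\gamma-2m}\sum_{q\le R}q^{2m-4}$ to the Sobolev sum. This is $O(c)$ because $m\ne3/2$. So $\theta\in H^m(Q)$ for small $c$. There are three cases.

- If $M\ge R$, then $B\gtrsim b_0^2\gtrsim\epsilon^4$.
- If $M<R$ and (A.2) holds, then $b_\ell\gtrsim1$ on a proportion $\gtrsim\epsilon$ of $S$. So $B\gtrsim R^{-2m}\epsilon$.
- Otherwise, by Lemma 3, $d=1$ and some $q\le1/\epsilon$ has $\delta(\alpha q)\le1/R$. Since $D=R/\epsilon$, we get $b_q\gtrsim(q\epsilon)^2$. So $B\ge b_q^2\theta_q^2\gtrsim R^{-2m}\epsilon$.

Lemma 2 with $A_n=(0,1/2]$ gives the result.

The ellipsoids decrease as $m$ increases, and the exponents are continuous in $m$. This gives the assertion about the excluded values in parts 1 and 2. ∎

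**Proof of Theorem 4(3).** Take $D=(n/H_n)^{1/(2a_0+d)}$. For each permitted $\alpha$, put $\theta_\ell^2=Q\langle\ell\rangle^{-2m}/H_n$ at the index $\ell(\alpha)$ of (A.6), and let the other coefficients be zero. Then $\theta\in H^m(Q)$, and $B\gtrsim D^{-2a_0}/H_n=D^d/n$ for every permitted $\alpha$. Apply Lemma 2. ∎

**Proof of Theorem 5.** For radii bounded away from zero and $\lambda\asymp D^{-2s}$, (2.1) gives

$$b_\ell\asymp\min\{1,(\langle\ell\rangle/D)^{2s}\Delta_\ell^{-2}\},\qquad \Delta_\ell=\max_j\delta(\alpha_j|\ell|),$$

and the variance is again $O(D^d/n)$.

For part 1, take $\alpha_1,\dots,\alpha_5$ independent and uniform on $[1/4,1/2]$. By (A.3), $P(\Delta_\ell<t)\lesssim t^5$, so $E\Delta_\ell^{-4}\lesssim1$. Since $m\le2s$,

$$Eb_\ell^2\lesssim\min\{1,(\langle\ell\rangle/D)^{4s}\}\le(\langle\ell\rangle/D)^{2m}.$$

Hence $EB\lesssim D^{-2m}$. Round to the grid and use Lemma 4, as in the proof of Theorem 4(1).

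For part 2, Dirichlet's theorem on simultaneous approximation gives infinitely many $\ell\ge1$ with $\Delta_\ell\le\ell^{-1/r}$. Lemma 2 remains valid for the sum, with $M=1/\alpha_1$. Indeed, $\tau_\ell$ is at least its value for the first summand, and $b_0\ge1/(r+1)$ when $\lambda>1$. The proof of Proposition 1(2) then gives maximal risk $\gtrsim\rho_n(a(1/r))$ for infinitely many $n$, and $a(1/r)<m$. ∎
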